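# Semiglobal rejection of matched incommensurate sinusoids in convergent nonlinear systems by linear time-invariant output feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large a region of attraction a linear time-invariant internal model controller can give to a nonlinear plant with a matched disturbance. Kieboom, Bartzioka and Jafarian certified an ellipsoid for plants with a bilinear Koopman model. We consider single-input plants that have a Hurwitz linearization and that, without control, converge to a steady state under every signal of the exosystem. The disturbance is a sinusoid, or a sum of sinusoids, with known and rationally independent frequencies. We prove that every compact set of plant and exosystem states can be regulated by a linear time-invariant output feedback if and only if the linearization has no zero at these frequencies. The controller, its order and its initial state depend on the set. No passivity, monotonicity, minimum phase or observability condition is needed. Counterexamples show that the result fails for constant disturbances, for unstable plants, and for controllers started at rest.

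## I. Introduction

In output regulation, a controller has to remove the effect of a signal produced by an autonomous exosystem. For linear plants this is achieved by placing a copy of the exosystem in a stabilizing controller [1]. For nonlinear plants there is a local theory [2]. If the disturbance enters with the input, the linear controller still works near the equilibrium. Far from it, the gain of the plant at the disturbance frequency may vanish or change sign, and the controller may then amplify the disturbance.

Kieboom, Bartzioka and Jafarian [3] studied this situation for plants whose Koopman representation is a finite-dimensional bilinear system. Their Problem 1 asks whether a linear output feedback can regulate a prescribed compact set of initial conditions. Their Proposition 1 is a sufficient test: given a controller, a matrix inequality certifies an ellipsoid.

We answer the question for all compact sets, with the same class of controllers, when the uncontrolled plant is convergent and the frequencies are rationally independent. In this setting, the non-resonance condition that is necessary for local regulation is also sufficient for semiglobal regulation. The result covers the example of [3], for which we show that the matrix inequality cannot certify large sets with any controller. Our two restrictions are not imposed in [3], but the semiglobal statement becomes false if either is deleted.

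Earlier nonlocal results use more structure in the plant or in the controller. Classical semiglobal regulators assume minimum phase [4]. Low-gain control of stable linear plants [5], [6] has been extended to nonlinear plants and constant signals under monotonicity or contraction conditions on the steady-state map [7], [8]. Designs based on convergent dynamics seek a convergent closed loop [9], whereas we assume this property only in open loop. The global design of [10] measures the state. The separation principles of [11], [12] use nonlinear or hybrid observers, and the Koopman output feedback of [13] treats stabilization under uniform observability. We know of no earlier result that derives semiglobal rejection by a linear time-invariant controller from open-loop convergence and non-resonance at the origin alone.

The proof borrows three ideas. The first is the low-gain internal model [5], [6]. The second is that a dither replaces a nonlinearity by its convolution with a probability distribution [14]. Here the dither is the decaying free response of stable controller modes. The third is that a linear controller can form products by passing a signal through the plant repeatedly, as in the periodic controllers of Miller and Luo for uncertain linear plants [15], [16]. The main new step is an alternative: some dither makes the gain at each frequency either stay in a half-plane or vanish identically. We then show that time-invariant feedback can handle both cases.

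Section II gives the preliminaries and formulates the problem. Section III proves the main result. Section IV treats examples and counterexamples, and Section V concludes.

## II. Preliminaries and Problem Formulation

### A. Linear regulators

Consider the plant

$$\dot x=f(x)+g(x)(u+v),\qquad y=h(x),\tag{1}$$

with $x\in\mathbb R^n$, $u,v\in\mathbb R$ and $y\in\mathbb R^l$. The maps $f,g,h$ are of class $C^2$, with $f(0)=0$ and $h(0)=0$. Put $A=Df(0)$, $B=g(0)$, $C=Dh(0)$ and $P(s)=C(sI-A)^{-1}B$. The disturbance is generated by

$$\dot w_j=i\omega_jw_j,\qquad v=\sum_{j=1}^q\operatorname{Re}w_j,\tag{2}$$

with $w\in\mathbb C^q$ and $\omega_j>0$. In real coordinates we write $\dot w=Sw$, $v=Ew$. As in [3], the controller is

$$\dot\xi=F\xi+Gy,\qquad u=H\xi+\Gamma y.\tag{3}$$

We call (3) a *local regulator* if

$$A_c=\begin{bmatrix}A+B\Gamma C&BH\\GC&F\end{bmatrix}$$

is Hurwitz and some matrix $\Sigma$ satisfies $\Sigma S=F\Sigma$ and $H\Sigma+E=0$. With $\tilde\xi=\xi-\Sigma w$, the closed loop is then

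$$\dot x=f(x)+g(x)(H\tilde\xi+\Gamma y),\qquad\dot{\tilde\xi}=F\tilde\xi+Gy.\tag{4}$$

This system does not contain $w$, and its origin is locally exponentially stable.

### B. Koopman models

The plant has a *bilinear Koopman model* if there is a finite vector $z=\psi(x)$ of smooth observables such that $x$ is a linear function of $z$ and

$$\dot z=Az+(B+Nz)(u+v),\qquad y=Cz.\tag{5}$$

Conditions for this are given in [3, Lemma 1]. System (5) is itself of the form (1), and when we work with it, $A,B,C$ denote its own matrices. The main theorem does not require such a model.

### C. Notation and an approximation estimate

For $e\in\mathbb C^q$ let $\|e\|=\max_j|e_j|$ and $\mathbb D_R=\{\|e\|\le R\}$. The torus $\mathbb T^q=\{\vartheta:|\vartheta_j|=1\}$ acts by componentwise multiplication, and $\vartheta_j(t)=\exp(i\omega_jt)$. The Wirtinger derivatives in $e_j$ are $\partial_j$ and $\bar\partial_j$, and $D$ is the real derivative.

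A map $X:\mathbb C^q\to\mathbb C^q$ is *equivariant* if $X(\vartheta e)=\vartheta X(e)$. For smooth $X$, differentiating this identity gives

$$e_k\partial_kX_j-\bar e_k\bar\partial_kX_j=\begin{cases}X_j,&k=j,\\0,&k\ne j.\end{cases}\tag{6}$$

Integrating the derivative of $s\mapsto sX_j(e_1,\dots,se_j,\dots,e_q)$ then yields

$$X_j(e)=\gamma_j^X(e)\,e_j,\qquad\gamma_j^X(e)=\int_0^12s\,\partial_jX_j(e_1,\dots,se_j,\dots,e_q)\,ds.\tag{7}$$

We call $\gamma_j^X$ the *gain* of channel $j$.

Measures are finite, nonnegative and compactly supported. A *density* is a smooth, compactly supported probability density. We write $(m*\phi)(e)=\int\phi(e+a)\,dm(a)$.

We use the following standard consequence of the discrete Gronwall inequality.

**(E)** Let $\zeta'=\mathcal F(\tau,\zeta)$ be locally Lipschitz in $\zeta$ and piecewise constant in $\tau$, with finitely many pieces. Suppose its solutions from a compact set stay in the interior of a compact set $\mathcal Z$ on $[0,\tau_1]$. Let a sequence with the same initial value satisfy

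$$|\zeta^{k+1}-\zeta^k-\Delta\,\mathcal F(k\Delta,\zeta^k)|\le\Delta\delta$$

as long as it remains in $\mathcal Z$. Then $|\zeta^k-\zeta(k\Delta)|=O(\Delta+\delta)$ for $k\Delta\le\tau_1$ as $\Delta,\delta\to0$, uniformly in the initial value.

### D. Problem formulation

**Problem 1.** Given a compact set $\mathcal K$ of pairs $(x_0,w_0)$, find a local regulator and one initial state $\xi^0$ such that $(x_0,\xi^0-\Sigma w_0)$ lies in the region of attraction of the origin of (4) for every $(x_0,w_0)\in\mathcal K$.

For such a controller, $x$, $y$ and $u+v$ tend to zero exponentially and uniformly on $\mathcal K$. The same holds for all controller states close to $\xi^0$.

**Assumption 1 (convergence).** The matrix $A$ is Hurwitz. The solutions of (1), (2) with $u=0$ exist for all $t\ge0$, and there is a continuous map $\pi:\mathbb C^q\to\mathbb R^n$ such that $x(t)-\pi(w(t))\to0$, uniformly for $(x_0,w_0)$ in compact sets.

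**Assumption 2.** The frequencies $\omega_1,\dots,\omega_q$ are linearly independent over $\mathbb Q$.

Assumption 1 is a form of the convergence property of [9]. Corollary 1 gives matrix conditions for it. Assumption 2 holds for every single sinusoid and for almost every vector of frequencies. The *non-resonance condition* is

$$P(i\omega_j)\ne0,\qquad j=1,\dots,q.\tag{8}$$

## III. Semiglobal matched input disturbance rejection

We first describe the plant by a static map between complex amplitudes. We solve the problem for that map and then return to (1). Until Theorem 1, Assumptions 1 and 2 and condition (8) are in force.

Choose complex row vectors $\ell_j$ with $\ell_jP(i\omega_j)=2$. Using normalized Haar measure, define the describing function

$$\Phi_j(e)=\int_{\mathbb T^q}\bar\vartheta_j\,\ell_jh(\pi(\vartheta e))\,d\vartheta.$$

Let $\Pi$ solve $\Pi S=A\Pi+BE$, so that $C\Pi w=\sum_j\operatorname{Re}(P(i\omega_j)w_j)$.

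**Lemma 1.** *The map $\Phi$ is continuous and equivariant, and $\Phi(e)=e+O(\|e\|^2)$ near zero. If $u+v=E(\vartheta(t)e)$ for $t\ge t_0$, then*

$$\lim_{T\to\infty}\frac1T\int_{t_0}^{t_0+T}\bar\vartheta_j(t)\,\ell_jy(t)\,dt=\Phi_j(e),$$

*uniformly in $t_0$ and for $(x(t_0),e)$ in compact sets.*

*Proof.* Continuity and equivariance follow from the definition. By Assumption 1, we may replace $y(t)$ by $h(\pi(\vartheta(t)e))$ in the limit. By Assumption 2 and Weyl's theorem, time averages of continuous functions along $\vartheta(t)$ converge uniformly to their Haar averages.

For $u=0$, the variable $\tilde x=x-\Pi w$ obeys $\dot{\tilde x}=A\tilde x+O(|\tilde x|^2+\|w\|^2)$. If $\tilde x(0)=0$ and $w_0$ is small, it remains $O(\|w_0\|^2)$. Let $t\to\infty$ along a sequence with $w(t)\to w_0$. This gives $\pi(w_0)=\Pi w_0+O(\|w_0\|^2)$, and the expansion of $\Phi$ follows. ∎

### A. Regulation of the amplitudes

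An *amplitude controller* consists of complex single-input single-output triples $(F_j,G_j,H_j)$ and vectors $U_j$, for $j=1,\dots,q$, such that

$$F_j+G_jH_j\text{ is Hurwitz},\qquad F_jU_j=0,\qquad H_jU_j=1.\tag{9}$$

Let $\mathsf F,\mathsf G,\mathsf H,\mathsf U$ be the corresponding block diagonal matrices. A *schedule* is a piecewise constant family of densities $m_\tau$, $\tau\ge0$, with finitely many pieces. It describes the distribution of the dither amplitude. The averaged loop is

$$\zeta'=\mathsf F\zeta+\mathsf G\,(m_\tau*\Phi)(\mathsf H\zeta),\qquad\zeta(0)=\mathsf Uw_0.\tag{10}$$

The next lemma is the alternative on which the design rests.

**Lemma 2.** *Let $\phi_1,\dots,\phi_p:\mathbb C^q\to\mathbb R$ be continuous and let $K$ be compact. There is a probability measure $m$ such that each $m*\phi_k$ either vanishes on all of $\mathbb C^q$ or has a constant strict sign on $K$.*

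*Proof.* Suppose $\nu*\phi_k\equiv0$ for some $k$ and some probability measure $\nu$. Then convolve the other functions with $\nu$ and use induction on $p$. We may therefore assume that no nonzero measure annihilates any $\phi_k$.

Call signs $\sigma_1,\dots,\sigma_k$ *good* if the inequality $\sum_{j\le k}\sigma_j\nu_j*\phi_j\le0$ on $\mathbb C^q$ forces all the measures $\nu_j$ to be zero. The empty list is good. Suppose $\sigma_1,\dots,\sigma_{k-1}$ are good but neither extension is. Then there are two inequalities

$$\sum_{j<k}\sigma_j\nu_j^\pm*\phi_j\ \pm\ \nu_k^\pm*\phi_k\le0,\qquad\nu_k^\pm\ne0.$$

Convolve the first with $\nu_k^-$ and the second with $\nu_k^+$, and add. The terms in $\phi_k$ cancel, so goodness gives $\nu_j^\pm=0$ for $j<k$. Hence $\nu_k^+*\nu_k^-*\phi_k$ is both nonpositive and nonnegative, which is a contradiction. A good list $\sigma_1,\dots,\sigma_p$ therefore exists.

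As $m$ ranges over all measures, the tuples $(\sigma_k\,m*\phi_k)_k$ form a convex cone in $C(K,\mathbb R)^p$. Suppose it misses the open cone of strictly positive tuples. By the Hahn–Banach and Riesz theorems, there are measures $\nu_k$ on $K$, not all zero, with $\sum_k\sigma_k\int m*\phi_k\,d\nu_k\le0$ for every $m$. Taking point masses for $m$ contradicts goodness. So the cones meet, and we normalize the resulting measure. ∎

The sign given by Lemma 2 may be opposite to the sign of the gain at the origin. With complex coefficients, one controller can serve both.

**Lemma 3.** *There is an absolute constant $c_0\ge1$ with the following property. Let $\mathcal G$ be a compact subset of one of the four half-planes $\pm\operatorname{Re}\gamma>0$, $\pm\operatorname{Im}\gamma>0$. There are $F_j,G_j,H_j,U_j$ satisfying (9) and $|H_j||U_j|\le c_0$ such that $F_j+\gamma G_jH_j$ has negative definite Hermitian part for every $\gamma\in\mathcal G$.*

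*Proof.* Except in the case $\operatorname{Re}\gamma<0$, there is $k$ with $\operatorname{Re}k>0$ and $\operatorname{Re}(k\gamma)>0$ on $\mathcal G$. One can take $k=1$, or $\mp i$ plus a small positive number. Put $F_j=0$, $G_j=-k$ and $H_j=U_j=1$.

In the remaining case let $\sigma=(1+2i)/5$, $b>0$, and

$$F_j=-\begin{bmatrix}0&0&0\\0&2\sigma&i(1-\sigma)\\0&i(1-\sigma)&1\end{bmatrix},\qquad G_j=H_j^*=\begin{bmatrix}b\\1\\0\end{bmatrix},\qquad U_j=\begin{bmatrix}1/b\\0\\0\end{bmatrix}.$$

The lower block of $-F_j$ has the positive definite Hermitian part $\begin{bmatrix}2/5&2/5\\2/5&1\end{bmatrix}$. Since $H_jU_j\ne0$, the matrix $F_j+F_j^*+2\operatorname{Re}\gamma\,H_j^*H_j$ is negative definite whenever $\operatorname{Re}\gamma<0$. Moreover,

$$\det(sI-F_j-G_jH_j)=s(s+\sigma)^2-b^2\big((s+\sigma)^2+s+1\big).$$

For small $b$, two roots are close to $-\sigma$. The third is

$$b^2(1+\sigma^{-2})+O(b^4)=-(2+4i)b^2+O(b^4).$$

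Fix such a $b$. It does not depend on $\mathcal G$, which gives $c_0$. ∎

We next prepare for channels whose gain vanishes. Let $\varphi$ be a torus-invariant density, rescaled to a small radius $\rho$, and put $\Psi=\varphi*\Phi$. This map is smooth and equivariant. Lemma 1 and $\|\nabla\varphi\|_{L^1}=O(1/\rho)$ give $D\Psi(0)=I+O(\rho)$. We fix $\rho$ and $\delta_*\in(0,1]$ so that

$$|\gamma_j^\Psi-1|\le\tfrac12\quad\text{on }\mathbb D_{2\delta_*}\quad\text{for all }j.\tag{11}$$

Let $\mathcal M$ be a set of channels. A subscript $\mathcal M$ denotes projection onto these coordinates, and $I_j$ is the projection onto coordinate $j$. Put $\mathcal L=\{I_j,\ iI_j:j\in\mathcal M\}$. A *chain of length* $p\ge0$ is a map

$$e\mapsto D\Psi_{\mathcal M}(e+a_p)\Lambda_p\cdots D\Psi_{\mathcal M}(e+a_1)\Lambda_1\Psi_{\mathcal M}(e+a_0),\tag{12}$$

with $a_k\in\mathbb C^q$ and $\Lambda_k\in\mathcal L$.

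**Lemma 4.** *The set $\mathcal M$ has a partition $\mathcal C_1,\dots,\mathcal C_s$ with the following property. For every $b\le s$, $R>0$ and $\delta>0$, there is a real linear combination $Z$ of chains of positive length such that:*

1. *$Z_j\equiv0$ for $j\in\mathcal C_1\cup\dots\cup\mathcal C_{b-1}$;*
2. *$|Z_j(e)-e_j|<\delta$ for $j\in\mathcal C_b$, whenever $e\in\mathbb D_R$ has zero coordinates outside $\mathcal C_b\cup\dots\cup\mathcal C_s$.*

*Proof.* Form a graph on $\mathcal M$ with an edge $k\to j$ if $\bar\partial_k\Psi_j\not\equiv0$. For $k\ne j$, (6) gives $|\partial_k\Psi_j|=|\bar\partial_k\Psi_j|$. So the absence of this edge means that $\Psi_j$ does not depend on $e_k$. Let the $\mathcal C_b$ be the strongly connected components, ordered so that no edge leads to an earlier one.

Fix $\mathcal C=\mathcal C_b$, and use only chains whose factors $\Lambda_k$ belong to channels of $\mathcal C$. Those of positive length have property 1. Their components in $\mathcal C$ do not depend on the variables of later blocks. It therefore suffices to prove property 2 on $K=\mathbb D_R\cap\mathbb C^{\mathcal C}$.

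Suppose first that $\mathcal C=\{j\}$ has no loop. On $\mathbb C^{\mathcal C}$ the function $\Psi_j$ is holomorphic and equivariant. Hence $\Psi_j=\gamma e_j$, and $\gamma\ne0$ by (11). Take $Z=D\Psi_{\mathcal M}\,\gamma^{-2}I_j\Psi_{\mathcal M}$.

Suppose now that $\mathcal C$ contains an edge. For $j\in\mathcal C$, let $W_j\subset C(K,\mathbb C)$ be the closed complex span of the $j$-th components of the chains, including those of length zero. Extending a chain by $I_k$ and by $iI_k$ shows that

$$\partial_k\Psi_j(\cdot+a)\,W_k\subset W_j,\qquad\bar\partial_k\Psi_j(\cdot+a)\,\overline{W_k}\subset W_j.\tag{13}$$

We claim that $W_j=C(K,\mathbb C)$.

Take a closed walk from $j$ that leaves every vertex of $\mathcal C$ and uses no loop unless $\mathcal C=\{j\}$. To its first edge $k\to k'$ attach the function $\bar\partial_k\Psi_{k'}$. To each other edge $k\to k'$ attach $\partial_k\Psi_{k'}$. Call these functions $\phi_1,\dots,\phi_p$. None is identically zero, and each has torus-invariant modulus. By equivariance, the function attached to an edge leaving $k$ vanishes where $e_k=0$.

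For arbitrary shifts put $\beta=\prod_r\phi_r(\cdot+a_r)$. By (13), $\beta\overline{W_j}\subset W_j$. Applying this twice gives $|\beta|^2W_j\subset W_j$.

The real functions $|\beta|^2$ separate the points of $K$. To see this, suppose they agree at $e$ and $e+a$, with $a_k\ne0$ for some coordinate $k\in\mathcal C$. Let $\phi$ be the factor attached to an edge leaving $k$. Fix the other shifts so that the other factors are nonzero at $e+a$, and vary the shift of $\phi$. We obtain $|\phi(\cdot+a)|=c|\phi|$ on $\mathbb C^q$, with a constant $c$. By torus invariance the same identity holds for every $\vartheta a$. So every $\vartheta a-a$ is a period of $|\phi|$. Rotating only coordinate $k$ gives periods that generate the whole $k$-th plane. Since $\phi$ vanishes where $e_k=0$, it vanishes identically, a contradiction.

By the Stone–Weierstrass theorem, $W_j$ is an ideal of $C(K,\mathbb C)$. It contains all translates of $\Psi_j\not\equiv0$, so its elements have no common zero. This proves the claim.

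Finally, let $J_a(e)$ be the real Jacobian of $\Psi_{\mathcal C}$ with respect to $e_{\mathcal C}$ at $e+a$. It is invertible for $a=-e$, by (11). A partition of unity gives finitely many shifts $a$ and continuous maps $\chi_a:K\to\mathbb C^{\mathcal C}$ with $\sum_aJ_a(e)\chi_a(e)=e$ on $K$. Approximate the components of $\chi_a$ by means of the claim, and substitute them in $\sum_aD\Psi_{\mathcal M}(\cdot+a)\chi_a$. This gives $Z$. ∎

**Proposition 1.** *For every $R_0\ge1$ there are an amplitude controller and a schedule such that the solutions of (10) exist for all $\tau\ge0$ and tend to zero, uniformly for $w_0\in\mathbb D_{R_0}$.*

*Proof.* **Step 1: live and mute channels.** Put $R=c_0R_0+3$. Apply Lemma 2 on $\mathbb D_R$ to the real and imaginary parts of the functions $\partial_j\Psi_j$. These functions are torus invariant, so the resulting measure may be averaged over the torus. Let $m$ be its convolution with $\varphi$, and put $X=m*\Phi$.

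By (7), each channel is of one of two kinds:

- *mute*, if $X_j\equiv0$;
- *live*, if $\gamma_j^X(\mathbb D_R)$ lies in one of the four half-planes of Lemma 3.

For a live channel, apply Lemma 3 to a compact neighborhood $\mathcal G_j$ of $\gamma_j^X(\mathbb D_R)$ within that half-plane. Its state decreases monotonically and exponentially in norm as long as its gain stays in $\mathcal G_j$. If all channels are live, the constant schedule $m$ keeps $\|\mathsf H\zeta\|\le c_0R_0$, and the proof is complete.

Otherwise let $\mathcal M$ be the set of mute channels. Give each an integrator state $\zeta_j$, with $H_j=U_j=1$. For the rest of this proof, $\zeta$ denotes the live states and these integrators. Write $e_j=H_j\zeta_j$ and $\|\zeta\|=\max_j|H_j||\zeta_j|$. Thus $\|e\|\le\|\zeta\|$ and $\|\zeta(0)\|\le R-3$.

**Step 2: an auxiliary system.** Consider

$$\zeta_j'=F_j\zeta_j+G_jX_j(e)\quad(j\notin\mathcal M),\qquad\zeta_j'=-\lambda_jZ_j(\tau,e)\quad(j\in\mathcal M).\tag{14}$$

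We choose $\lambda_j>0$ and a piecewise constant family $Z(\tau,\cdot)$ of combinations of chains so that $\|\zeta\|\le R-2$ on some interval $[0,\tau_1]$ and $\|\zeta(\tau_1)\|<\delta_*$.

Start from $\delta_{s+1}=\delta_*$ and work backwards. Given $\delta_{b+1}$, let $Z^b$ come from Lemma 4 with tolerance $\delta_{b+1}/2$. By continuity there is $\delta_b\in(0,\delta_{b+1}]$ such that property 2 still holds when the coordinates outside $\mathcal C_b\cup\dots\cup\mathcal C_s$ have modulus at most $\delta_b$. Put $\lambda_j=\lambda^b$ for $j\in\mathcal C_b$, with $\lambda>0$ small.

First use $Z=0$ until $|H_j||\zeta_j|<\delta_1$ in all live channels. Then, for $b=1,\dots,s$, use $Z=\lambda^{-b}Z^b$ for a time $\log(2R/\delta_{b+1})$. During stage $b$:

- the live states keep decreasing and the earlier blocks do not move;
- in $\mathcal C_b$ we have $|e_j'+e_j|<\delta_{b+1}/2$, so these coordinates end below $\delta_{b+1}$;
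- the later blocks move by $O(\lambda)$.

A sufficiently small $\lambda$ gives the required bounds.

**Step 3: producing chains with fixed delays.** For a shift $a$, let $m_a$ be the convolution of $m$ with the uniform distribution on a large ball. Then $(m_a*\Phi)_{\mathcal M}=0$, and $C_am_a\ge\varphi(\cdot-a)$ for some constant $C_a$. For small $c$ of either sign,

$$m_{a,c}=(1-c-|c|C_a)\,m+|c|C_a\,m_a+c\,\varphi(\cdot-a)$$

is therefore a density. It satisfies

$$(m_{a,c}*\Phi)_{\mathcal M}=c\,\Psi_{\mathcal M}(\cdot+a),\qquad m_{a,c}*\Phi=X+O(c)\ \text{ in }C^1(\mathbb D_R).\tag{15}$$

Let $M=|\mathcal L|$, and assign to the elements $\Lambda\in\mathcal L$ the distinct delays $T_\Lambda\in\{M+1,\dots,2M\}$. With $Y=0$ for negative times, consider

$$Y(\tau)=(m_\tau*\Phi)\Big(e(\tau)+\frac1{16}\sum_{\Lambda\in\mathcal L}\Lambda Y(\tau-T_\Lambda)\Big).\tag{16}$$

Divide time into unit slots, and for now hold $e\in\mathbb D_{R-1}$ constant. An *idle* slot uses $m$. In such a slot $Y_{\mathcal M}=0$, whatever the argument in (16).

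A *burst* for the chain (12) has active slots $n_0<\dots<n_p$, with $n_k-n_{k-1}=T_{\Lambda_k}$. Slot $n_k$ uses $m_{a_k,c_k}$. All other slots are idle, including $2M$ slots at the end. The sum of two delays exceeds every single delay, so an active slot is affected only by the preceding active slot of its burst. The values of $Y_{\mathcal M}$ in the active slots are thus

$$Y^0=c_0'\,\Psi_{\mathcal M}(e+a_0),\qquad Y^k=c_k'\,\Psi_{\mathcal M}\big(e+a_k+\tfrac1{16}\Lambda_kY^{k-1}\big),$$

where from now on we write $c_k'$ for the slot coefficients, to distinguish them from the constant of Lemma 3.

Let $\bar p$ exceed the lengths of all chains used in Step 2, and let $\kappa>0$ be small. To produce $c$ times the chain, run one burst for each $\sigma\in\{\pm1\}^p$, with

$$c_k'=\sigma_k\kappa\quad(0\le k<p),\qquad c_p'=8^pc\,\sigma_0\cdots\sigma_{p-1}\,\kappa^{\bar p-p}.$$

For $k<p$, the value $Y^k$ is odd in $\sigma_k$, so its sum over $\sigma$ is zero.

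Write $Y^p=c_p'\,\Xi(c_0',\dots,c_{p-1}')$, where $\Xi$ is smooth. By the chain rule, $\partial\Xi/\partial c_0'$ equals $16^{-p}c_1'\cdots c_{p-1}'$ times a smooth function whose value at zero is (12). The mixed derivative of $\Xi$ in all $p$ variables at zero is therefore $16^{-p}$ times (12). The sum over $\sigma$ is a mixed central difference, and hence

$$\sum_\sigma Y^p=\kappa^{\bar p}\big(c\cdot\text{chain}(e)+O(\kappa)\big).$$

For each of the finitely many maps $Z$ in Step 2, concatenate the bursts of its terms into a *frame*. Add idle slots so that all frames have the same length $L$. Uniformly on $\mathbb D_{R-1}$, the mean of $Y_j$ over a frame is

$$X_j(e)+O(\kappa)\quad(j\notin\math M),\qquad\kappa^{\bar p}L^{-1}\big(Z_j(e)+O(\kappa)\big)\quad(j\in\mathcal M).$$

Now close (16) with the time-invariant equations

$$\zeta_j'=\eta(F_j\zeta_j+G_jY_j)\quad(j\notin\mathcal M),\qquad\zeta_j'=-k_jY_j\quad(j\in\mathcal M),\tag{17}$$

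where $k_j=\eta\lambda_jL\kappa^{-\bar p}$. In frame number $k$, use the frame of $Z(k\eta L,\cdot)$. For fixed $\kappa$, the state moves by $O(\eta)$ during a frame. Its values at the ends of the frames form a perturbed Euler scheme for (14), with step $\eta L$. The error is $O(\kappa)$ plus a term that tends to zero with $\eta$.

Apply (E), choosing first $\kappa$ and then $\eta$ small. We obtain a time $\tau_2$ such that, for all $w_0\in\mathbb D_{R_0}$,

$$\|\zeta\|<R-1\ \text{ on }[0,\tau_2],\qquad\|\zeta(\tau_2)\|<\delta_*.\tag{18}$$

When choosing $\kappa<1$ we also require the following on $\mathbb D_R$, as (15) permits:

- each $(m_\tau*\Phi)_{\mathcal M}$ is bounded by $\delta_*$ and has Lipschitz constant at most $1/(2M)$;
- $(1-\kappa)\gamma_j^X+\kappa\gamma_j^\Psi\in\mathcal G_j$ for each live channel.

**Step 4: a finite-dimensional controller.** Replace each delay by the filter $(1+sT_\Lambda/r)^{-r}$, started at rest. Its impulse response is nonnegative, has integral one, and concentrates at $T_\Lambda$ as $r\to\infty$. Denote the new solution by $(\zeta^r,Y^r)$. While $\|\zeta^r\|\le R-1$, the first requirement above keeps the argument of $m_\tau*\Phi$ in $\mathbb D_R$.

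The old signals $Y$ depend continuously on $w_0$ in $L^1(0,\tau_2)$, so they form a compact set. Their filtered and delayed versions therefore differ by $o(1)$ in $L^1$, uniformly in $w_0$. Put

$$\mathcal I(\tau)=\int_0^\tau\|Y^r_{\mathcal M}-Y_{\mathcal M}\|,\qquad\mathcal J(\tau)=\int_0^\tau\|\zeta^r-\zeta\|.$$

The two arguments of $m_\tau*\Phi$ differ in $L^1(0,\tau)$ by at most $\mathcal J+M\mathcal I+o(1)$. The Lipschitz requirement gives $M\mathcal I\le\mathcal J+o(1)$. Then (17) gives $\|\zeta^r(\tau)-\zeta(\tau)\|\le c\,\mathcal J(\tau)+o(1)$, with $c$ independent of $r$. By Gronwall's inequality, (18) remains true for large $r$. Fix such an $r$.

The controller of a mute channel now has transfer function $-k_j/s+Q_j(s)$. Here $Q_j$ has a Hurwitz realization and an impulse response of $L^1$ norm at most $1/8$. For $\operatorname{Re}s\ge0$ and $s\ne0$,

$$\operatorname{Re}\big(1+k_j/s-Q_j(s)\big)\ge7/8.$$

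So $s+k_j-sQ_j(s)$ has no zero in the closed right half-plane. Thus (9) holds, with $U_j$ selecting the integrator. It also holds for the live triples $(\eta F_j,\eta G_j,H_j)$. We have constructed an amplitude controller.

**Step 5: convergence.** For $\tau\ge\tau_2$ use the invariant density $(1-\kappa)m+\kappa\varphi$. The live gains belong to $\mathcal G_j$. For a mute channel, let $\upsilon_j$ be the output of $Q_j$. Then $Y_j=\kappa\gamma_j^\Psi\,(e_j+\upsilon_j)$. While the argument lies in $\mathbb D_{2\delta_*}$, (11) gives

$$|\upsilon_j(\tau)|\le\tfrac18\sup_{[0,\tau]}|Y_j|,\qquad|Y_j|\le\tfrac32(|e_j|+|\upsilon_j|),\qquad|e_j|'\le-\tfrac12\kappa k_j(|e_j|-3|\upsilon_j|).$$

These inequalities preserve the bounds $|Y_j|\le2\delta_*$, $|\upsilon_j|\le\delta_*/4$ and $|e_j|\le\delta_*$. The live states keep decreasing. Hence the argument never leaves $\mathbb D_{5\delta_*/4}$.

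Let $Y^\infty,\upsilon^\infty,e^\infty$ be the upper limits, as $\tau\to\infty$, of the suprema over $w_0$ of $|Y_j|,|\upsilon_j|,|e_j|$. Since the impulse response of $Q_j$ is integrable, $\upsilon^\infty\le Y^\infty/8$. The other two inequalities give $e^\infty\le3\upsilon^\infty$ and then $Y^\infty\le\frac34Y^\infty$. All three limits are therefore zero. The filter states and the live states also tend to zero uniformly. ∎

### B. Regulation of the nonlinear plant

Given an amplitude controller, a gain $\varepsilon>0$ and a scalar signal $d$, consider

$$\dot\xi_j=(i\omega_jI+\varepsilon F_j)\xi_j+\varepsilon G_j\ell_jy,\qquad u=\sum_j\operatorname{Re}(H_j\xi_j)+d.\tag{19}$$

For $d=0$ this is a controller (3), after taking real and imaginary parts. By (9), it satisfies the internal model identities with $\Sigma=-\mathsf U$. The error $\tilde\xi=\xi+\mathsf Uw$ obeys the same differential equation as $\xi$, and $u+v=E\mathsf H\tilde\xi+d$.

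**Lemma 5.** *There are $\delta,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, the controller (19) with $d=0$ is a local regulator. Moreover, $(x,\tilde\xi)\to0$ whenever $|(x,\tilde\xi)(t_0)|\le\delta$ and $\int_{t_0}^\infty|d|\le\delta$.*

*Proof.* Let $J$ multiply the $j$-th block by $i\omega_j$. Put $\tilde x=x-\Pi\mathsf H\tilde\xi$ and $\varrho=|(x,\tilde\xi)|$. Near the origin,

$$\dot{\tilde x}=A\tilde x+O(\varepsilon\varrho+\varrho^2+|d|),\qquad\dot{\tilde\xi}=(J+\varepsilon M_1)\tilde\xi+\varepsilon\,O(|\tilde x|+\varrho^2),$$

where $(M_1\tilde\xi)_j=F_j\tilde\xi_j+G_j\ell_jC\Pi\mathsf H\tilde\xi$.

The time average of $\exp(-Jt)M_1\exp(Jt)$ is $M_0=\mathsf F+\mathsf G\mathsf H$. Commutation with $J$ is a skew-symmetric operation on real matrices, and this average is the orthogonal projection onto its kernel. Hence $M_1-M_0=JM_2-M_2J$ for some real matrix $M_2$. The variable $\chi=(I+\varepsilon M_2)\tilde\xi$ satisfies

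$$\dot\chi=(J+\varepsilon M_0)\chi+\varepsilon\,O(|\tilde x|+\varepsilon\varrho+\varrho^2).$$

Measure $\tilde x$ in a Lyapunov norm for $A$. Measure $\chi$ in a block diagonal Hermitian Lyapunov norm for $M_0$, which the flow of $J$ preserves. For constants $\alpha,c>0$ independent of $\varepsilon$, the upper right derivatives satisfy

$$\tfrac d{dt}|\tilde x|\le-\alpha|\tilde x|+c(\varepsilon+\varrho)\varrho+c|d|,$$

$$\tfrac d{dt}|\chi|\le\varepsilon\big(-\alpha|\chi|+c|\tilde x|+c(\varepsilon+\varrho)\varrho\big).$$

The function $V=\max\{|\chi|,2c|\tilde x|/\alpha\}$ is equivalent to $\varrho$, uniformly for small $\varepsilon$. If $V$ and $\varepsilon$ are below fixed thresholds, then $\dot V\le-\varepsilon\alpha V/4+2c^2|d|/\alpha$. This gives the convergence statement. For $d=0$ it gives local exponential stability, so $A_c$ is Hurwitz. ∎

**Theorem 1.** *Consider the plant (1) and the exosystem (2) under Assumptions 1 and 2. The following statements are equivalent.*

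1. *$P(i\omega_j)\ne0$ for $j=1,\dots,q$.*
2. *A local regulator exists.*
3. *For every compact set $\mathcal K\subset\mathbb R^n\times\mathbb C^q$, Problem 1 is solved by a finite-dimensional linear time-invariant controller (3) and an initial state $\xi^0$, both depending on $\mathcal K$.*

*In statement 3 one can take $\Gamma=0$.*

*Proof.* Statement 3 implies statement 2 by definition.

Suppose statement 2 holds and $P(i\omega_j)=0$. Let $\mathbf w$ be a complex eigenvector of $S$ for $i\omega_j$, so that $E\mathbf w\ne0$. Put $\xi=\Sigma\mathbf w$ and $x=(i\omega_jI-A)^{-1}BH\xi$. Then $H\xi\ne0$, $Cx=0$ and $F\xi=i\omega_j\xi$. So $(x,\xi)$ is an eigenvector of $A_c$ for $i\omega_j$, a contradiction.

Now assume statement 1. Choose $R_0\ge1$ bounding $\|w_0\|$ on $\mathcal K$, and apply Proposition 1. Use (19) with $\xi(0)=0$, and take $\delta$ from Lemma 5.

**Step 1: compact sets.** Let $\mathcal Z$ be a closed ball whose interior contains all trajectories of (10) with $w_0\in\mathbb D_{R_0}$. Choose $R_1$ so that $\mathbb D_{R_1}$ contains $\mathsf H\mathcal Z+\operatorname{supp}m_\tau$ for all $\tau$. Let $\mathcal Q$ be a closed ball whose interior contains $\pi(\mathbb D_{R_1})$ and all the initial states $x_0$.

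By Assumption 1, the flow of $\dot x=f(x)$ brings $\mathcal Q$ uniformly to zero. Continuous dependence gives $T_1,\delta_1>0$ with the following property: if $x\in\mathcal Q$, $|\tilde\xi|\le\delta_1$ and $\varepsilon\le\delta_1$, then after a time $T_1$ with $d=0$ we have $|(x,\tilde\xi)|\le\delta/2$. Choose $\tau_1$ so that the solutions of (10) satisfy $|\zeta(\tau_1)|\le\delta_1/2$.

**Step 2: implementing the schedule.** Put $\zeta_j=\bar\vartheta_j(t)\tilde\xi_j$ and $d=E(\vartheta(t)a(t))$. Then $\zeta(0)=\mathsf Uw_0$ and

$$\dot\zeta_j=\varepsilon\big(F_j\zeta_j+G_j\bar\vartheta_j(t)\ell_jy\big),\qquad u+v=E\big(\vartheta(t)(\mathsf H\zeta+a)\big).$$

Let $\delta'>0$. Approximate each density of the schedule by the uniform distribution on $n_1$ points of its support, with repetitions allowed. Do this so that $m_\tau*\Phi$ changes by less than $\delta'$ on $\mathsf H\mathcal Z$.

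By Assumption 1 and Lemma 1, there is $T$ with the following property. If an amplitude $e\in\mathbb D_{R_1}$ is held for a time $T$, starting from $x\in\mathcal Q$, then the plant ends in the interior of $\mathcal Q$, and the means in Lemma 1 are within $\delta'$ of $\Phi(e)$.

Put $\Delta=\varepsilon n_1T$. In cycle number $k$, let $a(t)$ take the $n_1$ values chosen for $m_{k\Delta}$, each for a time $T$. Solutions over one cycle depend continuously on $\varepsilon$, uniformly over $\mathcal Q\times\mathcal Z$ and over the initial phase in $\mathbb T^q$. For small $\varepsilon$, a cycle starting in $\mathcal Q\times\mathcal Z$ therefore ends with $x\in\mathcal Q$ and

$$\zeta^{k+1}=\zeta^k+\Delta\big(\mathsf F\zeta^k+\mathsf G(m_{k\Delta}*\Phi)(\mathsf H\zeta^k)+O(\delta')\big).$$

Choose $\delta'$ and then $\varepsilon\le\min\{\varepsilon_0,\delta_1\}$ small. By (E), after $\lfloor\tau_1/\Delta\rfloor$ cycles we have $x\in\mathcal Q$ and $|\tilde\xi|\le\delta_1$. Set $d=0$ from then on.

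By Step 1, there is a time $t_1$ with $|(x,\tilde\xi)(t_1)|\le\delta/2$ for all initial conditions in $\mathcal K$. The signal $d$ is the same for all of them.

**Step 3: generating the dither.** Polynomials times $\exp(-t)$ are dense in $L^1(0,\infty)$. Indeed, if a bounded function annihilates them, its Laplace transform vanishes to infinite order at $1$, so the function is zero.

Since the closed loop is affine in $d$, its solutions on $[0,t_1]$ depend continuously on $d\in L^1$, uniformly on $\mathcal K$. We may thus replace $d$ by such a function $\hat d$ while keeping $|(x,\tilde\xi)(t_1)|\le\delta$ and $\int_{t_1}^\infty|\hat d|\le\delta$. Lemma 5 gives $(x,\tilde\xi)\to0$.

Finally, $\hat d=H_d\xi_d$ for a solution of $\dot\xi_d=F_d\xi_d$, where $-1$ is the only eigenvalue of $F_d$. Append $\xi_d$ to the controller state and append zero rows to $\Sigma$. The result has the form (3), with $\Gamma=0$. Its matrix $A_c$ is block triangular with Hurwitz diagonal blocks, and it solves Problem 1 with $\xi^0=(0,\xi_d(0))$. ∎

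### C. Plants with a bilinear Koopman model

**Corollary 1.** *Let (1) have the model (5). Suppose that Assumption 2 holds, that the model satisfies (8), and that*

$$\dot z=(A+v(t)N)z\tag{20}$$

*is uniformly exponentially stable for each output $v$ of (2). Then, for every compact set of pairs $(x_0,w_0)$, there are a controller (3) and an initial state for which $x$, $y$ and $u+v$ tend to zero exponentially.*

*The hypothesis on (20) holds if $A$ and $N$ are block triangular in a common basis and their diagonal blocks satisfy*

$$A_k^TW_k+W_kA_k\prec0,\qquad N_k^TW_k+W_kN_k=\lambda_kW_k,\tag{21}$$

*for some $W_k\succ0$ and $\lambda_k\in\mathbb R$.*

*Proof.* Taking $v=0$ shows that $A$ is Hurwitz. Let $\Theta_w(t,s)$ be the transition matrix of (20) for the exosystem state $w$ at time zero. By Gronwall's inequality, an exponential bound for $\Theta_w$ persists, with half the rate, for nearby $w$. So one bound serves each $\mathbb D_R$. Since $\mathbb D_R$ is invariant under (2), it holds for all real $t\ge s$. Hence (5) satisfies Assumption 1, with

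$$\pi(w)=\int_{-\infty}^0\Theta_w(0,s)B\,E(\vartheta(s)w)\,ds.$$

Apply Theorem 1 to (5) and the compact set of pairs $(\psi(x_0),w_0)$, and recall that $x$ is linear in $z$.

Under (21), the function $V=z^TW_kz$ satisfies $\dot V\le(-\alpha+\lambda_kv)V$ along the $k$-th diagonal block, for some $\alpha>0$. The primitive of $v$ is bounded, so each block is uniformly exponentially stable. The same holds for their cascade, whose couplings are bounded. ∎

Condition (21) covers every simultaneously triangular pair with $A$ Hurwitz. It also covers strictly dissipative models with a lossless bilinear term.

### Controller synthesis

The controller has a low-gain feedback part (19) and a stable autonomous part that produces the dither. Only the latter needs a nonzero initial state. When all channels are live, each frequency needs at most six real feedback states. The dither distribution is then determined by sign conditions that are linear in the distribution.

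Theorem 1 also applies after a preliminary linear output feedback, provided that the compensated plant satisfies Assumption 1 and (8). The proof gives no useful bound on the order of the autonomous part or on the size and length of the transient.

## IV. Examples

### A. The example of Kieboom, Bartzioka and Jafarian

The plant considered in [3] is

$$\dot x_1=(-0.7+u+v)x_1,\qquad\dot x_2=-0.3(x_2-x_1^2)+u+v,\qquad y=x_2-\tfrac16x_2^3,$$

with one frequency $\omega_1=4$. Its Koopman model consists of ten monomials. When they are ordered by the power of $x_2$, both $A$ and $N$ are triangular, and $A$ is Hurwitz. Also $P(s)=1/(s+0.3)$. By Corollary 1, every compact set of states and disturbance amplitudes can be regulated.

The steady state has $x_1=0$ and $x_2=\operatorname{Re}(P(4i)w)$. With $c=8|0.3+4i|^2=128.72$, this gives

$$\Phi(e)=\big(1-|e|^2/c\big)e.$$

The gain changes sign at $|e|\approx11.35$. For a rotation-invariant density with second moment $\mu_2$,

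$$(m*\Phi)(e)=\big(1-(|e|^2+2\mu_2)/c\big)e.$$

No such density makes the gain positive on a large disc, but any with $\mu_2>c/2$ makes it negative everywhere. The third-order complex controller of Lemma 3 then applies, for every $R_0$.

In contrast, the test of [3] cannot reach large sets, whatever controller is used. Its matrix inequality implies that $A_c$ remains Hurwitz when $B$ is replaced by $B+Nz$, for every $z$ in the projection of the ellipsoid. The eigenvector argument in Theorem 1 then requires $C(4iI-A)^{-1}(B+Nz)\ne0$.

Let only the coordinates $z_3$ and $z_4$, which represent $x_1^2$ and $x_2^2$, be nonzero. The last expression is

$$\frac1{s+0.3}+\frac{0.6\,z_3}{(s+0.3)(s+1.4)}-\frac{z_4}{2(s+0.9)}\qquad\text{at }s=4i.$$

The coefficients of $z_3$ and $z_4$ are independent over $\mathbb R$, so it vanishes at some real $z^*$. No nonzero combination of the ten monomials is bounded. Hence the convex hull of $\pm\psi(\mathbb R^2)$ is $\mathbb R^{10}$, and $z^*$ lies in the symmetric convex hull of finitely many lifted states. No certified ellipsoid covers all of them.

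### B. The role of the hypotheses

The definitions of Section II make sense for any pair $(S,E)$. In particular, they apply to a constant disturbance, with $S=0$ and $E=1$.

**Proposition 2.** *Each of the following plants has a stabilizable and detectable bilinear Koopman model and admits a local regulator. For each, Problem 1 has no solution on a certain two-point set.*

*(a) The convergent plant*

$$\dot z_1=-z_1+u+v,\quad\dot z_2=-z_2+(1+z_3)(u+v),\quad\dot z_3=-z_3-z_2(u+v),$$

*with $y=2z_2-z_1$ and a constant disturbance.*

*(b) The unstable plant*

$$\dot x_1=x_1+u+v,\quad\dot x_2=-\tfrac12x_2,\quad\dot x_3=-x_3+u+v,$$

*with $y=x_1+x_2(1+x_3^2)$ and any exosystem (2) with distinct frequencies.*

*Proof.* Plant (a) is bilinear, with $A=-I$, $N$ skew-symmetric and $P(s)=1/(s+1)$. Plant (b) has the observables $(x_1,x_2,x_3,x_2x_3,x_2x_3^2)$. They give $A=\operatorname{diag}(1,-\frac12,-1,-\frac32,-\frac52)$ and $P(s)=1/(s-1)$. Both models are stabilizable, detectable and non-resonant, so local regulators exist by linear theory.

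For a local regulator, put $d_c(s)=\det(sI-F)$ and write its transfer function as $n_c/d_c$. Suppose it regulates two initial conditions from the same $\xi^0$. Let hats denote Laplace transforms and let $\Delta$ denote the difference between the two solutions. All signals are bounded, so

$$d_c(s)\,\Delta\hat u(s)=n_c(s)\,\Delta\hat y(s),\qquad\operatorname{Re}s>0.\tag{22}$$

(a) The monic polynomial $(s+1)d_c-n_c$ is Hurwitz, and the internal model gives $d_c(0)=0$. Thus $n_c(0)<0$, and $(s+1)d_c+n_c$ has a root $s_0>0$. At this root $n_c(s_0)\ne0$, because the first polynomial does not vanish there. By (22),

$$\Delta\hat y(s_0)=-\Delta\hat u(s_0)/(s_0+1).$$

Take $v=\pm3$ and $z(0)=(v,0,0)$. Then $\Delta\hat y=2\Delta\hat z_2-6/s-\Delta\hat u/(s+1)$, and so $\Delta\hat z_2(s_0)=3/s_0$.

However, $\beta=1+z_3+iz_2$ obeys $\dot\beta=(-1+i(u+v))\beta+1$ with $\beta(0)=1$. Therefore $|z_2|\le|\beta|\le1$ and $|\Delta\hat z_2(s_0)|\le2/s_0$, a contradiction.

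(b) Here $(s-1)d_c-n_c$ is Hurwitz, so $n_c(1)\ne0$. Take $w_0=0$ and $x(0)=(0,\pm6,0)$. Both solutions satisfy $(s-1)\hat x_1=\hat u=(s+1)\hat x_3$. Hence $\hat u(1)=0$, and (22) gives $\Delta\hat y(1)=0$.

The same identity gives $\hat x_1(1)=2\hat x_3'(1)$, so

$$\hat y(1)=\int_0^\infty\exp(-t)\big(x_2x_3^2-2tx_3+x_2\big)\,dt.$$

For $x_2=6\exp(-t/2)$, completing the square yields

$$\hat y(1)\ge\int_0^\infty\exp(-t)\big(x_2-t^2/x_2\big)\,dt=\tfrac43.$$

For the other solution, $\hat y(1)\le-\frac43$. This contradicts $\Delta\hat y(1)=0$. ∎

The freedom to choose $\xi^0$ is also needed. Consider

$$\dot x_1=x_2,\qquad\dot x_2=-x_1-x_2+u+v,\qquad y=x_1(1-x_1^2-x_2^2),$$

with $\omega_1=1$. This plant satisfies Assumptions 1 and 2 and (8). For $v=\cos t$ and $\xi^0=0$, every controller (3) admits the solution $x=(\sin t,\cos t)$, $y=0$, $\xi=0$. Along it, neither $x$ nor $u+v$ tends to zero.

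## V. Conclusion

For convergent single-input plants and matched sinusoids with rationally independent frequencies, local and semiglobal regulation by linear time-invariant output feedback are possible under the same condition, provided that the controller may start from a chosen state. For this class, the result replaces the ellipsoid of [3] by an arbitrary compact set and removes the need for a finite Koopman model. It does not extend to all unstable plants or to constant disturbances. Positive but rationally dependent frequencies, and quantitative bounds on the controller order and the transient, remain open.
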